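# Gaussian coupling in Orlicz norm for β-heavy tailed sums: the log-normal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_M$ be a sum of $M$ i.i.d. centered random vectors of $\mathbb R^d$ with finite $\Psi$-Orlicz norm. We characterize the Young functions $\Psi$ for which every such sum can be coupled with a Gaussian vector, with an error bounded in that same norm as $M\to\infty$. The β-heavy tail function $\Psi_\beta(x)=\exp(\ln^\beta(1+x))-1$ of Chamakh, Gobet and Liu has this property if and only if $\beta\ge2$. For $1<\beta<2$, consider real summands with norm at most one and a fixed standard deviation in $(0,\Psi_\beta^{-1}(1))$. The worst-case error is then equivalent to an explicit sequence $\Lambda_M$, with $\ln\Lambda_M\sim\beta^{-1}2^{\beta-1}(\ln M)^{2-\beta}$. This is far smaller than the factor $\Psi_\beta^{-1}(M)$ produced by the Talagrand and maximal inequalities. We also compute the asymptotic constant, as an upper limit, for each fixed real β-heavy tailed distribution. For the borderline log-normal law the error converges to $e$.

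*MSC2020 subject classifications:* Primary 60E15, 60F05; secondary 46E30

*Keywords:* heavy tails; Orlicz norm; Talagrand inequality; Gaussian coupling; Wasserstein distance; lower bounds

## 1. Introduction

### 1.1. Concentration and Gaussian approximation

A concentration inequality for a sum of independent variables usually has two terms. The first reflects the central limit theorem, and the second accounts for unusually large summands. The second term has an intrinsic counterpart: subtract the best possible Gaussian variable from the sum and measure what remains. We study this remainder, mainly for summands that have all polynomial moments but possibly no exponential moment.

We write $[M]=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian variable or vector. Unless stated otherwise, $S_M=\sum_{m\in[M]}Y_m$, where the $Y_m$ are independent copies of a centered variable $Y$.

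### 1.2. Orlicz norm and minimal distance

A Young function is a convex, strictly increasing $\Psi:\mathbb R^+\to\mathbb R^+$ with $\Psi(0)=0$. We always put $\xi:=\ln(1+\Psi)$, and define
$$\|X\|_\Psi:=\inf\{c>0:\mathbb E\,\Psi(|X|/c)\le1\},\qquad W_\Psi(X,X'):=\inf\|X-X'\|_\Psi .$$
The second infimum runs over all couplings of the two laws. For real $Y$ with variance $\sigma^2$, boundedness of $W_\Psi(S_M,\sigma\sqrt M G)$ means that the central limit theorem holds in $W_\Psi$ at the rate $M^{-1/2}$.

For $\Psi(x)=x^p$, boundedness holds under a moment of order $p+2$. This is due to Rio [Rio09] for $1<p\le2$ and to Bobkov [Bob18] in general. Rio [Rio11] identified the limit for $1<p\le 2$. Multivariate bounds are given in [Bon20, FK23, Bon24, FSWW26]. Under polynomial moment assumptions, [DMR26] treats other convex costs and [Jir26] treats Orlicz distances for dependent sequences.

In the $L_p$ bounds, the summands must be more integrable than the error. For $\Psi(x)=e^x-1$ and real summands there is no such loss; see [Rio09] and [Zai25]. To our knowledge, the boundary between the two behaviours had not been located.

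### 1.3. The heavy-tailed term in Talagrand's inequality

Chamakh, Gobet and Liu [CGL21] introduced a scale of Young functions lying between powers and exponentials:
$$\Psi_\beta(x):=e^{\xi_\beta(x)}-1,\qquad \xi_\beta(x):=(\ln(1+x))^\beta,\qquad\beta>1 .$$
Log-normal tails correspond to $\beta=2$. They extended Talagrand's inequality [Tal89] to $\Psi_\beta$ and combined it with a maximal inequality. For real $Y$ with variance $\sigma^2$ and $\|Y\|_{\Psi_\beta}\le1$, the outcome is
$$\|S_M\|_{\Psi_\beta}\le K\big(\sigma\sqrt M+\Psi_\beta^{-1}(M)\big),\qquad \Psi_\beta^{-1}(M)\sim e^{(\ln M)^{1/\beta}}. \tag{1.1}$$
They deduced a deviation bound and left its sharpness for $M>1$ open.

Adamczak and Kutek [AK23] then characterized the Young functions that satisfy Talagrand's inequality. Their inequality (4.5), together with the same maximal inequality, gives
$$\mathbb P(|S_M|\ge t)\le K e^{-t^2/(KM)}+Ke^{-\xi_\beta(t/r_M)},\qquad t\ge0, \tag{1.2}$$
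with $r_M$ of order $\Psi_\beta^{-1}(M)$. In both results, the non-Gaussian part of $S_M$ is given the size of the largest summand.

### 1.4. Contribution

We show that the non-Gaussian part is much smaller, and we determine its size.

* Theorem 2.2 characterizes the Young functions for which every centered $Y\in L_\Psi(\mathbb R^d)$ has a bounded Gaussian coupling error. Their growth ranges from log-normal to exponential, and $\Psi_\beta$ qualifies exactly when $\beta\ge2$.
* Theorem 2.3 concerns real summands with $\|Y\|_{\Psi_\beta}\le1$ and fixed $\sigma\in(0,\Psi_\beta^{-1}(1))$. For $1<\beta<2$, the worst-case error is $(1+o(1))\Lambda_M$, where
$$1+\Psi_\beta(\sqrt M)=M\big(1+\Psi_\beta(\sqrt M/\Lambda_M)\big).$$
For the same summands and every $\beta>1$, $\Lambda_M$ is the asymptotically optimal scale $r_M$ in (1.2).
* Theorem 2.5 gives the exact upper limit for each fixed real law. For $\beta\ge2$, a constant coming from the far tail competes with the Edgeworth constant familiar from [Rio11].

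The upper bounds rest on a coupling inequality, Theorem 2.1. Its proof uses Gaussian interpolation and truncated exchangeable pairs, a method due to Bonis [Bon20] and developed in [FK23]. The additional points here are that one coupling serves all probability levels, and that each summand enters through a damped size.

### 1.5. Outline

Section 2 presents the extremal example, defines $\Lambda_M$ and states the results. Section 3 contains the proofs. Constants denoted by $K$ or $C$ may change from line to line.

## 2. Motivating examples and main results

### 2.1. Properties of the Orlicz distance

We use three standard facts.

**(i) Tail comparison.** If $0\le s<t$ and $\mathbb P(|X|\ge t)-\mathbb P(|X'|>s)\ge e^{-z}$, then
$$W_\Psi(X,X')\ge\frac{t-s}{\xi^{-1}(z+1)} .$$
Indeed, every coupling has $\mathbb P(|X-X'|\ge t-s)\ge e^{-z}$, and Markov's inequality applies.

**(ii) Quantile coupling.** For integrable real variables, the quantile coupling minimizes $\mathbb E f(X-X')$ for every convex $f\ge0$ [Maj78, Theorem 8.1]. In particular it attains $W_\Psi$.

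**(iii) Tail averages.** For $p\ge1$ put
$$N_p(X):=\sup\{\mathbb E[\chi|X|]:\ 0\le\chi\le e^p,\ \mathbb E\chi\le1\}.$$
This is a norm. It depends only on the law of $X$, and conditional expectations do not increase it. Moreover
$$\mathbb E|X|\le N_p(X)\le\min\big(e\|X\|_p,\ e^p\,\mathbb E|X|\big),\qquad\mathbb P(|X|>N_p(X))\le e^{-p}.$$
The $L_p$ bound is Hölder's inequality. For the tail bound, test with a normalized indicator.

### 2.2. A motivating example and the critical scale

#### 2.2.1. A four-point distribution

Fix $\beta>1$ and $0<\sigma<\Psi_\beta^{-1}(1)$. Let $\mathcal C_{\beta,\sigma}$ be the class of centered real $Y$ with variance $\sigma^2$ and $\|Y\|_{\Psi_\beta}\le1$. Put $\kappa:=1-\Psi_\beta(\sigma)>0$. For large $x$, let $Y^{(x)}$ be symmetric with
$$|Y^{(x)}|=\begin{cases}x&\text{with probability }\pi:=\kappa e^{-\xi_\beta(x)},\\[2pt] \big(\frac{\sigma^2-\pi x^2}{1-\pi}\big)^{1/2}&\text{otherwise.}\end{cases}\tag{2.1}$$
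The second value is at most $\sigma$, so $Y^{(x)}\in\mathcal C_{\beta,\sigma}$.

For $x=\Psi_\beta^{-1}(M)$, a jump of size $x$ occurs among $M$ summands with probability bounded away from zero. Thus the maximal inequality of [CGL21] has the right order. Such a jump is nevertheless negligible compared with $\sqrt M$. Our lower bounds use instead a much rarer jump, slightly larger than $\sqrt M$.

#### 2.2.2. The scale $\Lambda_M$

A rare jump is about $M$ times more likely in the sum than in a single summand. We convert this factor into a dilation. For $M$ large and $x\ge M^{1/5}$, define $\lambda_M(x)>1$ by
$$Me^{-\xi_\beta(x)}=e^{-\xi_\beta(x/\lambda_M(x))},\qquad\text{and set}\quad\Lambda_M:=\lambda_M(\sqrt M). \tag{2.2}$$
The next proposition is proved in Section 3.5.

**Proposition 2.1.** *Let $\beta>1$.*

1. *We have $\ln\Lambda_M\sim\frac{2^{\beta-1}}{\beta}(\ln M)^{2-\beta}$. Hence $\Lambda_M$ tends to $\infty$, $e$ or $1$ according as $\beta<2$, $\beta=2$ or $\beta>2$.*
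2. *There are positive $\alpha_M=O((\ln M)^{1-\beta})$ such that, uniformly in $x\ge M^{1/5}$,*
$$-\alpha_M\ln_+\frac{x}{\sqrt M}-o(1)\le\ln\frac{\lambda_M(x)}{\Lambda_M}\le\alpha_M\ln_+\frac{\sqrt M}{x}+o(1).$$
3. *For $c>1$, $\xi_\beta(ct)-\xi_\beta(t)\ge\beta\,\xi_\beta(t)^{1-1/\beta}\ln\frac{1+ct}{1+t}$, which tends to infinity with $t$.*
4. *Let $A\ge1$ and $c>1$. The variables $\Psi_\beta(|X|/c)$ are uniformly integrable over all $X$ satisfying $\mathbb P(|X|>t)\le Ae^{-\xi_\beta(t)}$ for every $t\ge0$.*

Since $2-\beta<1/\beta$, the sequence $\Lambda_M$ is negligible compared with every positive power of $\Psi_\beta^{-1}(M)$.

### 2.3. Coupling inequalities and their optimality

**Theorem 2.1 (A coupling inequality).** *Let $(Y_m)_{m\in[M]}$ be independent centered vectors of $\mathbb R^d$ with finite third moments, not necessarily identically distributed. Assume that their sum $S$ has covariance $B^2I_d$, with $B>0$. There is a coupling of $S$ and $G$ with the following property. Let $p\ge2$ be an even integer, put*
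$$V_m:=|Y_m|\min\big(1,\sqrt p\,|Y_m|/B\big),$$
*and let $a,v>0$ satisfy*
$$\sum_{m\in[M]}\mathbb E\big[V_m^2e^{V_m/a}\mathbf 1_{V_m\le v}\big]\le pa^2. \tag{2.3}$$
*Then, with an absolute constant $K$,*
$$N_p(S-BG)\le K\Big(pa+\frac p{B^2}\sum_{m\in[M]}\mathbb E|Y_m|^3+e^p\sum_{m\in[M]}\mathbb E[V_m\mathbf 1_{V_m>v}]\Big). \tag{2.4}$$

For i.i.d. summands with identity covariance, $MV_m^2\le p|Y_m|^4$. This cancels the number of terms in (2.3) and leads to the following characterization.

**Theorem 2.2 (Bounded error in the same Orlicz norm).** *Let $\Psi=e^\xi-1$ be a Young function and $d\ge1$. The following are equivalent.*

*(a) For every centered $Y\in L_\Psi(\mathbb R^d)$ there is a centered Gaussian vector $G_Y$ such that $\sup_MW_\Psi(S_M,\sqrt M\,G_Y)<\infty$.*

*(b) There is $L>1$ such that, for all $x\ge L$ and $s\ge1$,*
$$\xi(x)+\ln x\le\xi(Lx), \tag{2.5}$$
$$\xi(sx)\le Ls\,\xi(x). \tag{2.6}$$

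*Under (b), $G_Y$ has the covariance of $Y$. If that covariance is $I_d$ and $\|Y\|_\Psi\le b$, the supremum in (a) is bounded in terms of $\Psi$ and $b$ only.*

Condition (2.5) is the $\Delta_3$-condition of [KR61]. Condition (2.6) strengthens the condition $\xi(sx)\le Ls(\xi(x)+\ln(1+s))$, which characterizes Talagrand's inequality [AK23, Theorem 3.2]. Together, (2.5) and (2.6) force
$$c(\ln x)^2\le\xi(x)\le Cx\quad\text{for large }x,$$
and both extremes occur. They hold for any Young function equal to $e^{x^\alpha}-1$ for large $x$, when $0<\alpha\le1$.

For $\xi_\beta$, condition (2.6) always holds, because $\xi_\beta(sx)\le(1+\ln s)^\beta\xi_\beta(x)$ for $x\ge e-1$. On the other hand, $\xi_\beta(Lx)-\xi_\beta(x)\sim\beta\ln L\,(\ln x)^{\beta-1}$. So (2.5) holds if and only if $\beta\ge2$.

From now on $Y$ is real with variance $\sigma^2>0$, and
$$\mathcal W_M(Y):=W_{\Psi_\beta}(S_M,\sigma\sqrt M\,G).$$

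**Theorem 2.3 (Worst-case error).** *Let $\beta>1$, $0<\sigma<\Psi_\beta^{-1}(1)$ and $\mathcal D_M:=\sup_{Y\in\mathcal C_{\beta,\sigma}}\mathcal W_M(Y)$.*

1. *If $1<\beta<2$, then $\mathcal D_M/\Lambda_M\to1$.*
2. *If $\beta\ge2$, then $\sup_M\mathcal D_M<\infty$ and $\liminf_M\mathcal D_M/\Lambda_M\ge1$.*

By the triangle inequality, $\|S_M\|_{\Psi_\beta}$ differs from $\sigma\sqrt M\|G\|_{\Psi_\beta}$ by at most $\mathcal D_M$, which refines (1.1). The proof also shows how far (1.2) can be improved.

**Corollary 2.4 (Optimal scale in the deviation inequality).** *Let $\beta>1$ and $0<\sigma<\Psi_\beta^{-1}(1)$. If $c>1$, there are $K$ and $M_0$ such that (1.2) holds with $r_M=c\Lambda_M$ for all $M\ge M_0$ and all $Y\in\mathcal C_{\beta,\sigma}$. If $0<c<1$, there are no such $K$ and $M_0$.*

The upper bound here is an inequality of Fuk–Nagaev type [Nag79]. The point of the corollary is the exact threshold.

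For a fixed law, two quantities compete:
$$\theta(Y):=\inf\{c>0:\mathbb E\,\Psi_\beta(|Y|/c)<\infty\},\qquad E_Y:=\frac{\mathbb E Y^3}{6\sigma^2}(G^2-1)+hU .$$
Here $U$ is uniform on $[-\frac12,\frac12]$ and independent of $G$. The number $h$ is the maximal span of $Y$ if $Y$ is lattice, and $h=0$ otherwise.

**Theorem 2.5 (Asymptotic constants).** *Let $Y\in L_{\Psi_\beta}(\mathbb R)$ be centered with positive variance. Then*
$$\begin{aligned}
\limsup_M\mathcal W_M(Y)/\Lambda_M&=\theta(Y)&&\text{if }1<\beta<2,\\
\limsup_M\mathcal W_M(Y)&=\max\big(\|E_Y\|_{\Psi_2},\ e\,\theta(Y)\big)&&\text{if }\beta=2,\\
\lim_M\mathcal W_M(Y)&=\max\big(\|E_Y\|_{\Psi_\beta},\ \theta(Y)\big)&&\text{if }\beta>2 .
\end{aligned}$$
*For $\beta=2$ and the centered log-normal variable $Y=e^{G/\sqrt2}-e^{1/4}$, one has $\mathcal W_M(Y)\to e$.*

The log-standard deviation $1/\sqrt2$ is the boundary value appearing in [CGL21, footnote 2].

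## 3. Proofs

### 3.1. Proof of Theorem 2.1

By homogeneity we take $B=1$. In this subsection $K$ is absolute, and $Z$ is a standard Gaussian vector independent of everything else.

#### 3.1.1. Construction of the coupling

We transport $S$ along the Gaussian interpolation, as in [OV00, KM12]. For $s>0$, let $\mu_s$ be the law of $T_s:=(S+sZ)/\sqrt{1+s^2}$. Since $\partial_sT_s=(Z-sS)/(1+s^2)^{3/2}$, these laws solve the continuity equation $\partial_s\mu_s+\operatorname{div}(u_s\mu_s)=0$, with
$$u_s(x):=(1+s^2)^{-3/2}\,\mathbb E[Z-sS\mid T_s=x].$$
This field is a ratio of Gaussian convolutions, so it is smooth on $(0,\infty)\times\mathbb R^d$. Also $\int_0^\infty\!\int|u_s|\,d\mu_s\,ds\le\mathbb E|Z|+\mathbb E|S|$.

We use [AGS08, Proposition 8.1.8]: on a compact time interval, a weakly continuous solution of the continuity equation with a locally Lipschitz, integrable field is the image of its initial value under the flow, which exists for almost every starting point. Applying this forward and backward from $s=1$ gives a process $(\Gamma_s)_{s>0}$ with $\Gamma_s\sim\mu_s$ and $\partial_s\Gamma_s=u_s(\Gamma_s)$.

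The paths have finite expected length. Hence the limits $\Gamma_0$ and $\Gamma_\infty$ exist, and they have the laws of $S$ and $G$. This is our coupling, and it does not depend on $p$. By Fubini's theorem and property (iii),
$$N_p(\Gamma_0-\Gamma_\infty)\le\int_0^\infty\frac{N_p(R_s)}{(1+s^2)^{3/2}}\,ds,\qquad R_s:=\mathbb E[sS-Z\mid S+sZ]. \tag{3.1}$$

#### 3.1.2. Completion of the proof

Fix $p$ and $s$, and put $F:=S+sZ$. Let $(Y'_m)$ be an independent copy of $(Y_m)$ and $D_m:=Y_m-Y'_m$. Define
$$k(x,z):=\begin{cases}\frac s2\,x\Big(1-\exp\big(-\frac{\langle x,z\rangle}s-\frac{|x|^2}{2s^2}\big)\Big),&|x|\le s/\sqrt p,\\[2pt] sx,&|x|>s/\sqrt p.\end{cases}$$

▷ **Representation of $R_s$.** Let $f$ be bounded and measurable, and let $I_m:=\mathbf 1_{|D_m|\le s/\sqrt p}$. Since $Y'_m$ is centered and independent of $F$, we have $\mathbb E[Y_mf(F)]=\mathbb E[D_mf(F)]$. Exchanging $Y_m$ with $Y'_m$, and then shifting $Z$, gives
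$$\mathbb E[D_mI_mf(F)]=-\mathbb E[D_mI_mf(F-D_m)]=-\mathbb E\Big[D_mI_me^{-\langle D_m,Z\rangle/s-|D_m|^2/(2s^2)}f(F)\Big].$$
Averaging the first and last expressions yields $s\,\mathbb E[Y_m\mid F]=\mathbb E[k(D_m,Z)\mid F]$. Therefore
$$R_s=\mathbb E[H_s+\Xi_s\mid F], \tag{3.2}$$
where
$$H_s:=\sum_m\mathbb E[k(D_m,Z)\mid Z]-Z,\qquad\Xi_s:=\sum_m\big(k(D_m,Z)-\mathbb E[k(D_m,Z)\mid Z]\big).$$

▷ **Gaussian estimates.** Let $k^+(x,z):=\frac12(k(x,z)+k(-x,z))$. We claim that for every $x\in\mathbb R^d$,
$$\|k(x,Z)\|_p\le K|x|\min(s,\sqrt p|x|), \tag{3.3}$$
$$\big\|k^+(x,Z)-\tfrac12x\langle x,Z\rangle\big\|_p\le K\sqrt p\,|x|^2\min(1,p|x|^2/s^2). \tag{3.4}$$
If $|x|>s/\sqrt p$, then $k=sx$ and $k^+=0$, so both are immediate.

Otherwise put $\rho:=|x|/s\le p^{-1/2}$ and $w:=\langle x,Z\rangle/s\sim\mathcal N(0,\rho^2)$. By Cauchy–Schwarz, $\||w|^je^{|w|}\|_p\le K(\rho\sqrt p)^j$ for $j=0,1,3$. Then (3.3) follows from
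$$|1-e^{-w-\rho^2/2}|\le(|w|+\rho^2/2)e^{|w|}.$$
For (3.4), the vector to be estimated is $\frac s2x(e^{-\rho^2/2}\sinh w-w)$, and
$$|e^{-\rho^2/2}\sinh w-w|\le|w|^3e^{|w|}+\rho^2|w|.$$

▷ **Term $H_s$.** Each $D_m$ is symmetric, and $\frac12\sum_m\mathbb E[D_m\langle D_m,z\rangle]=z$. Hence
$$H_s=\sum_m\mathbb E\big[k^+(D_m,Z)-\tfrac12D_m\langle D_m,Z\rangle\,\big|\,Z\big].$$
Apply Minkowski's inequality, (3.4), and the identity $\int_0^\infty\min(1,y^2/s^2)\,ds=2y$. This gives
$$\int_0^\infty\|H_s\|_p\,ds\le Kp\sum_m\mathbb E|Y_m|^3. \tag{3.5}$$

▷ **Term $\Xi_s$.** Let $V_m'$ be defined from $Y_m'$ as $V_m$ is from $Y_m$, and let $\bar V_m:=\max(V_m,V'_m)$. Since $|D_m|\le2\max(|Y_m|,|Y'_m|)$, inequality (3.3) gives
$$\big(\mathbb E_Z|k(D_m,Z)|^p\big)^{1/p}\le K(1+s)\bar V_m, \tag{3.6}$$
where $\mathbb E_Z$ integrates over $Z$ only.

Split $k(D_m,Z)$ into $k_m:=k(D_m,Z)\mathbf 1_{\bar V_m\le v}$ and the rest. Center both parts given $Z$, and write $\Xi_s=\Xi'_s+\Xi''_s$ accordingly. By (3.6),
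$$\mathbb E|\Xi''_s|\le K(1+s)\sum_m\mathbb E[V_m\mathbf 1_{V_m>v}]. \tag{3.7}$$

Let $(\varepsilon_m)$ be independent random signs. Symmetrization given $Z$ yields $\|\Xi'_s\|_p\le2\|\sum_m\varepsilon_mk_m\|_p$. The integer $p$ is even, and every product of signs has nonnegative expectation. Expanding the power, and using Hölder's inequality in $Z$ with (3.6), we get
$$\mathbb E\Big|\sum_m\varepsilon_mk_m\Big|^p\le\sum_{m_1,\dots,m_p}\mathbb E[\varepsilon_{m_1}\cdots\varepsilon_{m_p}]\ \mathbb E\prod_{i=1}^p|k_{m_i}|\le(K(1+s))^p\,\mathbb E\,Q^p,$$
where $Q:=\sum_m\varepsilon_m\bar V_m\mathbf 1_{\bar V_m\le v}$.

Now $\cosh y\le1+y^2e^y/2$ for $y\ge0$, and $\mathbb E\,\phi(\bar V_m)\le2\,\mathbb E\,\phi(V_m)$ for every $\phi\ge0$. So (2.3) implies $\mathbb E\cosh(Q/a)\le e^p$, whence $\mathbb E\,Q^p\le p!\,a^pe^p$. Thus
$$\|\Xi'_s\|_p\le K(1+s)\,pa. \tag{3.8}$$

▷ **Conclusion.** By (3.2) and property (iii),
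$$N_p(R_s)\le e\|H_s\|_p+e\|\Xi'_s\|_p+e^p\,\mathbb E|\Xi''_s|.$$
Insert this in (3.1). Since $\int_0^\infty(1+s)(1+s^2)^{-3/2}ds=2$, the estimates (3.5), (3.7) and (3.8) give (2.4). □

### 3.2. Proof of Theorem 2.2

#### 3.2.1. Preliminary result

**Lemma 3.1.** *Assume (2.6). Let $X$ be centered with identity covariance, and suppose $\mathbb E[|X|^4e^{\gamma\xi(|X|)}]\le A$ for some $\gamma>0$. Let $(X_m)$ be independent copies of $X$. For each $M$ there is a coupling such that, for all even $p\ge2$ and all $v\ge L$,*
$$N_p\Big(\sum_{m\in[M]}X_m-\sqrt M\,G\Big)\le C\Big(\frac{pv}{\xi(v)}+e^pM\,\mathbb E[V\mathbf 1_{V>v}]\Big). \tag{3.9}$$
*Here $V:=|X|\min(1,|X|\sqrt{p/M})$, and $C$ depends only on $\xi,L,\gamma,A$. Moreover*
$$M\,\mathbb E[V\mathbf 1_{V>v}]\le\frac pv\,\mathbb E[|X|^4\mathbf 1_{|X|>v}]. \tag{3.10}$$

*Proof.* We have $V\le|X|$ and $MV^2\le p|X|^4$, which gives (3.10).

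By (2.6), $y\le L\,\xi(y)\,v/\xi(v)$ for $L\le y\le v$. In particular $v/\xi(v)\ge1/\xi(L)$. Take $a:=C_1v/\xi(v)$, with $C_1\ge L/\gamma$ large enough that $a\ge L$ and $a^2\ge eA$. Then $y/a\le1+\gamma\xi(y)$ for all $y\le v$, so
$$M\,\mathbb E[V^2e^{V/a}\mathbf 1_{V\le v}]\le peA\le pa^2 .$$
Theorem 2.1 therefore applies with $B^2=M$. Its third-moment term is at most $pA^{3/4}\le Cpv/\xi(v)$. □

#### 3.2.2. Sufficiency

Assume (b). By (2.5), $Y$ has all moments. A linear change of variables on the span of its support reduces the problem to a vector $X$ with identity covariance and $\|X\|_\Psi\le b$, where $b\ge1$. The constants below depend only on $\Psi$ and $b$.

Put $b':=L^4b$. Four applications of (2.5) give $y^4e^{\xi(y)}\le e^{\xi(L^4y)}$ for $y\ge L$. Hence
$$\mathbb E[|X|^4e^{\xi(|X|/b')}]\le A_0$$
for a constant $A_0$. By (2.6), Lemma 3.1 applies with $\gamma=1/(Lb')$. Let $\Delta$ be the error of its coupling.

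Choose $v:=b'\max(L,\xi^{-1}(p))$. Then $pv/\xi(v)\le v$. By (3.10),
$$e^pM\,\mathbb E[V\mathbf 1_{V>v}]\le A_0\,p/v\le A_0\,\xi(v)/v\le A_0\,\xi(L).$$
Consequently $N_p(\Delta)\le C_2\,\xi^{-1}(p)$ for every even $p\ge2$. Property (iii) now gives
$$\mathbb P(|\Delta|>C_2t)\le e^{2-\xi(t)},\qquad t\ge0 .$$

Let $2^j\ge L^2$. On the event $2^j<|\Delta|/C_2\le2^{j+1}$, condition (2.5) gives
$$\xi\big(|\Delta|/(2LC_2)\big)\le\xi(2^j/L)\le\xi(2^j)-\ln(2^j/L).$$
This event thus contributes at most $e^2L2^{-j}$ to $\mathbb E\,\Psi(|\Delta|/(2LC_2))$. Summing over $j$ bounds the expectation by a constant. By convexity, $\|\Delta\|_\Psi\le C$. □

#### 3.2.3. Necessity

Assume (a). By embedding $\mathbb R$ in $\mathbb R^d$ and projecting back, we may take $d=1$.

▷ **At most exponential growth.** Let $Y$ be a random sign. By the central limit theorem, $G_Y$ must be standard. We have $|S_M|\le M$, while $\mathbb P(\sqrt M|G|\ge2M)\ge e^{-CM}$. Property (i) shows that $M/\xi^{-1}(CM+1)$ is bounded. Hence
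$$\xi(x)=O(x)\quad\text{as }x\to\infty. \tag{3.11}$$

▷ **A lacunary distribution.** We claim that there is $J>1$ such that
$$\xi(kx/J)\le k\big(\xi(x)-\tfrac14\ln x\big)\qquad\text{for all }x\ge J\text{ and all integers }k\ge1. \tag{3.12}$$
Suppose not. Then we can choose inductively triples $(J_j,x_j,k_j)$, $j\ge1$, violating the inequality, with $x_j\ge J_j\ge16^j$ and $(x_j)$ strictly increasing. Let $Y$ be symmetric with
$$\mathbb P(|Y|=x_j)=\pi_j:=x_j^{-1/4}e^{-\xi(x_j)},$$
and with the remaining mass at $0$. Then $\mathbb E\,\Psi(|Y|)\le\sum_j2^{-j}=1$, so (a) provides a Gaussian variable $G_Y$.

Fix a large $j$ and drop the index from $x_j,k_j,\pi_j$. Put $n:=\lceil x^{7/8}\rceil$, $M:=kn$ and $q:=x^{1/2}e^{-\xi(x)}$. Convexity gives $e^{\xi(x)}\ge\Psi(1)x$, so $n\pi\le1$. By symmetry and Lévy's inequality for the largest summand [LT91, Proposition 2.3],
$$\mathbb P(S_n\ge x)\ge\tfrac14\,\mathbb P\big(\max_{m\in[n]}|Y_m|\ge x\big)\ge n\pi/8\ge3q .$$
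Using $k$ independent blocks, we get $\mathbb P(S_M\ge kx)\ge3q^k$.

On the other hand $x^2/n\sim x^{9/8}$. So (3.11) yields, with a constant $c>0$ depending on $G_Y$,
$$\mathbb P(\sqrt M|G_Y|>kx/2)\le2e^{-ckx^2/n}\le2q^k .$$
Apply property (i) with $z=k(\xi(x)-\frac12\ln x)$. Since $z+1\le k(\xi(x)-\frac14\ln x)<\xi(kx/J_j)$, we obtain
$$W_\Psi(S_M,\sqrt M\,G_Y)\ge J_j/2 .$$
Letting $j\to\infty$ contradicts (a). This proves (3.12).

▷ **Conclusion.** With $k=1$, (3.12) gives $\xi(y)+\frac14\ln y\le\xi(Jy)$ for $y\ge1$. Iterating, $\xi(y)+\ln y\le\xi(J^4y)$. With $k=\lceil Js\rceil$, it gives $\xi(sx)\le2Js\,\xi(x)$ for $x\ge J$. Thus (b) holds with $L=2J^4$. □

### 3.3. Proof of Theorem 2.3 and Corollary 2.4

In the rest of the paper $\xi=\xi_\beta$, $\Psi=\Psi_\beta$ and $\ell:=\ln M$.

#### 3.3.1. Upper bound

**Lemma 3.2.** *Fix $\beta>1$, $\sigma>0$, $A\ge1$ and $c>1$. There are $A_1$ and $M_0$ with the following property. Let $M\ge M_0$, and let $Y$ be real and centered, with variance $\sigma^2$ and $\mathbb P(|Y|>x)\le Ae^{-\xi(x)}$ for all $x\ge0$. Then for some coupling, $\Delta:=S_M-\sigma\sqrt M\,G$ satisfies*
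$$\mathbb E|\Delta|\le A_1,\qquad\mathbb P(|\Delta|>c\Lambda_Mt)\le A_1e^{-\xi(t)}\quad(t\ge0).$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2+2\varepsilon\le c$. It suffices to treat $t\ge t_0$, since smaller $t$ are covered by enlarging $A_1$. All thresholds on $t$ and $M$ below depend only on $\beta,\sigma,A,c$.

▷ **Truncation.** Put $\tau:=\sqrt M\,\ell^{-2\beta}$. Write $Y\mathbf 1_{|Y|\le\tau}=m_\tau+\sigma_\tau X$, where $X$ is centered with variance one and $0<\sigma_\tau\le\sigma$. Every moment of $Y$ is bounded in terms of $A$ and $\beta$. Hence, uniformly in $Y$,
$$M|m_\tau|+\sqrt M|\sigma_\tau-\sigma|+M\,\mathbb E[|Y|\mathbf 1_{|Y|>\tau}]\to0. \tag{3.13}$$
In particular, for large $M$ and with $b:=4/\sigma$,
$$|X|\le b\max(1,|Y|\wedge\tau). \tag{3.14}$$
Since $\xi(bx)\sim\xi(x)$ and $\xi(x)/\ln x\to\infty$, the quantity $\mathbb E[X^4e^{\xi(|X|)/2}]$ is uniformly bounded.

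Lemma 3.1 therefore gives a coupling of $\sum_mX_m$ and $G$. We realize it jointly with $(Y_m)$ by drawing $G$ from its conditional law given $\sum_mX_m$. Put $\Delta':=\sum_mX_m-\sqrt M\,G$ and $T:=\sum_m|Y_m|\mathbf 1_{|Y_m|>\tau}$. By (3.13), for large $M$,
$$|\Delta|\le\sigma|\Delta'|+T+1+|G|. \tag{3.15}$$
Taking $p=2$ and $v=L$ in (3.9) and (3.10) bounds $\mathbb E|\Delta'|$. Together with (3.13), this bounds $\mathbb E|\Delta|$.

▷ **Small summands.** Let $C$ be the constant in (3.9) and $\eta:=\min(1,\varepsilon/(3C\sigma))$. Let $p$ be the least even integer with $p\ge\xi(t)$, and put $v:=\eta\Lambda_Mt$. For $t$ large, $v\ge L$ and $\xi(v)\ge\xi(\eta t)\ge p/2$. We claim that
$$e^pM\,\mathbb E[V\mathbf 1_{V>v}]\le v. \tag{3.16}$$

If $v\ge b\tau$, the left side vanishes. Otherwise $t\le b\tau/\eta\le\sqrt M$, so $p\le\ell^\beta$ and $V\le X^2\ell^{\beta/2}/\sqrt M$. Given $y\ge v$, define $x>0$ by
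$$y=b^2x^2\ell^{\beta/2}/\sqrt M .$$
As $y\ge1$, we have $x\ge M^{1/5}$. By (3.14), the event $V>y$ implies $|Y|\wedge\tau>x$, so it is empty unless $x<\tau$.

Suppose $x<\tau$. Proposition 2.1(2) gives $\lambda_M(x)\le2\Lambda_M(\sqrt M/x)^{1/2}$, and $\sqrt M/x\ge\ell^{2\beta}$. Therefore, for large $M$,
$$\frac x{\lambda_M(x)}\ge\frac{y\,(\sqrt M/x)^{1/2}}{2b^2\ell^{\beta/2}\Lambda_M}\ge\frac{y\,\ell^{\beta/2}}{2b^2\Lambda_M}\ge\frac{2y}{\eta\Lambda_M}=\frac{2ty}v .$$
By (2.2), it follows that $M\,\mathbb P(V>vu)\le Ae^{-\xi(2tu)}$ for every $u\ge1$.

Put $\nu:=\beta\,\xi(t)^{1-1/\beta}$. For $t\ge3$, Proposition 2.1(3) gives $\xi(2tu)\ge\xi(t)+\nu\ln(3u/2)$. Since $p\le\xi(t)+2$, integrating the tail yields
$$e^pM\,\mathbb E[V\mathbf 1_{V>v}]\le Ae^2\,v\,(2/3)^\nu\Big(1+\int_1^\infty u^{-\nu}du\Big).$$
This is at most $v$ for $t$ large, which proves (3.16).

Now (3.9) gives $N_p(\Delta')\le3Cv$. Hence
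$$\mathbb P(\sigma|\Delta'|>\varepsilon\Lambda_Mt)\le e^{-\xi(t)}. \tag{3.17}$$

▷ **Large summands.** We use order statistics, as in [Tal89, CGL21]. Let $\zeta^{(r)}$ be the $r$-th largest term of $T$. A union bound gives
$$\mathbb P(\zeta^{(r)}>z)\le(MAe^{-\xi(z)})^r/r! .$$
Put $y:=(1+\varepsilon)\Lambda_Mt$ and $z_r:=\max(\tau,\varepsilon y/r^2)$. Nonzero terms of $T$ exceed $\tau$, and $\sum_{r\ge2}r^{-2}<1$. So $T>(1+\varepsilon)y$ implies that $\zeta^{(1)}>y\vee\tau$, or that $\zeta^{(r)}>z_r$ for some $r\ge2$.

By Proposition 2.1(2), $\lambda_M(y\vee\tau)\le(1+\varepsilon)\Lambda_M$ for large $M$. Hence $\mathbb P(\zeta^{(1)}>y\vee\tau)\le Ae^{-\xi(t)}$.

For large $M$ we also have $MA\le e^{\xi(\tau)/4}$. Moreover $y\le r^2z_r/\varepsilon$, so that, simultaneously for all $r\ge2$,
$$\xi(y)\le\xi(z_r)\Big(1+\frac{\ln(r^2/\varepsilon)}{\ln\tau}\Big)^\beta\le\frac{3r}4\,\xi(z_r).$$
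Thus $\mathbb P(\zeta^{(r)}>z_r)\le e^{-\xi(y)}/r!\le e^{-\xi(t)}/r!$. Summing over $r$,
$$\mathbb P\big(T>(1+\varepsilon)^2\Lambda_Mt\big)\le(A+1)e^{-\xi(t)}. \tag{3.18}$$

Finally, $\mathbb P(1+|G|>\varepsilon t)\le e^{-\xi(t)}$ for large $t$. Combining this with (3.15), (3.17) and (3.18) proves the lemma. □

#### 3.3.2. Lower bound

**Lemma 3.3.** *Fix $\beta>1$ and $\sigma,\theta,\kappa>0$. Let $M\to\infty$ along any sequence, and let $x=x_M\sim\sqrt M\,\ell^\beta$. Suppose that $Y$, which may depend on $M$, is real and centered with variance $\sigma^2$, and that $\mathbb P(|Y|\ge x)\ge\kappa e^{-\xi(x/\theta)}$. Then, for $\varepsilon\in(0,\frac12)$ and $M$ large,*
$$\mathbb P(|S_M|\ge(1-\varepsilon)x)\ge2e^{-z},\qquad z:=\xi\Big(\frac{(1+\varepsilon)x}{\theta\Lambda_M}\Big)-1. \tag{3.19}$$
*Moreover $\liminf\mathcal W_M(Y)/\Lambda_M\ge\theta$ along the sequence.*

*Proof.* Put $\pi:=\mathbb P(|Y|\ge x)$, so that $M\pi\le M\sigma^2/x^2\to0$. The events
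$$\big\{|Y_m|\ge x,\ \ |Y_j|<x\text{ for }j\ne m,\ \ |S_M-Y_m|\le2\sigma\sqrt M\big\},\qquad m\in[M],$$
are disjoint. By independence and Chebyshev's inequality, each has probability at least $\pi(1-M\pi-\frac14)\ge\pi/2$. Hence
$$\mathbb P(|S_M|\ge(1-\varepsilon)x)\ge\frac{M\pi}2\ge\frac\kappa2\exp\Big(-\xi\Big(\frac x{\theta\lambda_M(x/\theta)}\Big)\Big).$$
Proposition 2.1(2) gives $\lambda_M(x/\theta)\sim\Lambda_M$, and Proposition 2.1(3) absorbs the constant factors. This proves (3.19).

Since $z=O(\ell^\beta)$ and $x^2/M\sim\ell^{2\beta}$, we have $\mathbb P(\sigma\sqrt M|G|>\varepsilon x)\le e^{-z}$ for large $M$. Property (i) then gives $\mathcal W_M(Y)\ge\frac{1-2\varepsilon}{1+\varepsilon}\,\theta\Lambda_M$. □

#### 3.3.3. Completion of the proofs

▷ **Theorem 2.3.** Apply Lemma 3.3 to the law (2.1), with $x=\sqrt M\,\ell^\beta$ and $\theta=1$. This gives $\liminf\mathcal D_M/\Lambda_M\ge1$ for every $\beta>1$. For $\beta\ge2$, boundedness follows from Theorem 2.2 applied to $Y/\sigma$.

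Now let $\beta<2$ and $c>1$. Every $Y\in\mathcal C_{\beta,\sigma}$ satisfies the hypothesis of Lemma 3.2 with $A=2$. By Proposition 2.1(4), the variables $\Psi(|\Delta|/(c^2\Lambda_M))$ are uniformly integrable over $Y$ and $M\ge M_0$. They tend to $0$ in probability, uniformly in $Y$, because $\mathbb E|\Delta|\le A_1$ and $\Lambda_M\to\infty$. Their expectations are therefore eventually below $1$, so $\mathcal D_M\le c^2\Lambda_M$ for large $M$. □

▷ **Corollary 2.4.** If $c>1$, choose $\varepsilon>0$ with $(1-\varepsilon)c>1$. Then
$$\mathbb P(|S_M|\ge t)\le\mathbb P(\sigma\sqrt M|G|\ge\varepsilon t)+\mathbb P(|\Delta|>(1-\varepsilon)t),$$
and Lemma 3.2, with $(1-\varepsilon)c$ in place of $c$, gives (1.2).

If $c<1$, choose $\varepsilon\in(0,\frac12)$ with $(1-\varepsilon)/c>1+\varepsilon$. Take the law (2.1) with $x=\sqrt M\,\ell^\beta$, and let $t=(1-\varepsilon)x$. With $z$ as in (3.19) for $\theta=1$, both terms on the right of (1.2) are $o(e^{-z})$; for the second, this is Proposition 2.1(3). Thus (1.2) contradicts (3.19). □

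### 3.4. Proof of Theorem 2.5

▷ **Contribution of the tail.** Let $0<\theta<\theta(Y)$. By Proposition 2.1(4), there are arbitrarily large $x$ with $\mathbb P(|Y|\ge x)\ge e^{-\xi(x/\theta)}$. For these $x$, choose $M$ with $x\sim\sqrt M\,\ell^\beta$. Lemma 3.3 gives
$$\limsup_M\mathcal W_M(Y)/\Lambda_M\ge\theta(Y). \tag{3.20}$$

If instead $\theta>\theta(Y)$, Markov's inequality shows that $Y/\theta$ satisfies the hypothesis of Lemma 3.2. So, by Proposition 2.1(4), for every $c>\theta(Y)$ there are couplings whose errors $\Delta_M$ are bounded in $L_1$ and such that
$$\big(\Psi(|\Delta_M|/(c\Lambda_M))\big)_{M\ge M_0}\quad\text{is uniformly integrable.} \tag{3.21}$$
For $\beta<2$, this gives $\mathcal W_M(Y)\le c\Lambda_M$ for large $M$, as in Section 3.3.3. The first formula follows.

From now on $\beta\ge2$ and $\Lambda_\infty:=\lim\Lambda_M$.

▷ **Contribution of the bulk.** This step is the Cornish–Fisher argument of [Rio11]. Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $S_M$, and let $F_M$ be the distribution function of $S_M+hU$. Let $\Phi$ be the standard normal distribution function. Esseen's expansion [Fel71, Section XVI.4, Theorems 1 and 2] states that, uniformly in $x$,
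$$F_M(\sigma\sqrt M\,x)=\Phi(x)+\frac{\mathbb EY^3}{6\sigma^3\sqrt M}(1-x^2)\Phi'(x)+o(M^{-1/2}).$$
Inverting, we get, uniformly for bounded $z$,
$$F_M^{-1}(\Phi(z))=\sigma\sqrt M\,z+\frac{\mathbb EY^3}{6\sigma^2}(z^2-1)+o(1).$$

Realize $S_M+hU$ as $F_M^{-1}(\Phi(G))$. When $h>0$, $S_M$ is recovered as the nearest point of its lattice. In all cases $S_M$ is a nondecreasing function of $G$, so this is the quantile coupling. Its error is
$$\Delta_M^*=\frac{\mathbb EY^3}{6\sigma^2}(G^2-1)-hU+o_{\mathbb P}(1).$$
Here $U$ is independent of $S_M$, and $G-S_M/(\sigma\sqrt M)\to0$ in probability. Hence $\Delta^*_M$ converges in law to $E_Y$. By property (ii) and Fatou's lemma,
$$\liminf_M\mathcal W_M(Y)\ge\|E_Y\|_\Psi. \tag{3.22}$$

▷ **Matching upper bound.** Let $c>\max(\|E_Y\|_\Psi,\Lambda_\infty\theta(Y))$. By (3.21), the variables $\Psi(|\Delta_M|/c)$, for large $M$, are uniformly integrable for some couplings. Apply property (ii) to the convex functions $(\Psi(|\cdot|/c)-R)_+$, $R>0$. It shows that the variables $\Psi(|\Delta^*_M|/c)$ are uniformly integrable too. Therefore
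$$\mathbb E\,\Psi(|\Delta_M^*|/c)\to\mathbb E\,\Psi(|E_Y|/c)<1 .$$
Together with (3.20) and (3.22), this gives
$$\limsup_M\mathcal W_M(Y)=\max\big(\|E_Y\|_\Psi,\ \Lambda_\infty\theta(Y)\big).$$

▷ **Existence of the limit for $\beta>2$.** By convexity, $\theta(\cdot)$ is a seminorm dominated by $\|\cdot\|_\Psi$. It vanishes on Gaussian variables, and $\theta(S_M)\ge\theta(Y)$ by Jensen's inequality. So $\mathcal W_M(Y)\ge\theta(Y)$ for every $M$. Since $\Lambda_\infty=1$, this and (3.22) show that the upper limit is a limit.

▷ **The log-normal law.** For $Y=e^{G/\sqrt2}-e^{1/4}$ and fixed $c>0$,
$$\mathbb P(|Y|\ge x)=e^{-(\ln x)^2+O(\ln\ln x)},\qquad\xi_2(x/c)=(\ln x)^2-2\ln c\,\ln x+O(1).$$
Thus $\theta(Y)=1$, and Lemma 3.3 applies along all integers for every $\theta<1$. This gives $\liminf\mathcal W_M(Y)\ge e$.

Next, $h=0$ and
$$\frac{\mathbb EY^3}{6\sigma^2}=\frac{e^{1/4}(\sqrt e-1)(\sqrt e+2)}6<\frac e5 .$$
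Since $\xi_2(x)\le x$,
$$1+\mathbb E\,\Psi_2(|E_Y|/e)\le\mathbb E\,e^{(G^2+1)/5}=e^{1/5}\sqrt{5/3}<2 .$$
So $\|E_Y\|_{\Psi_2}\le e$, and the upper limit also equals $e$. □

### 3.5. Proof of Proposition 2.1

*Items 1 and 2.* For $w\ge\ell/5$, put $g(w):=w-(w^\beta-\ell)^{1/\beta}$. On this range $\ell w^{-\beta}=O(\ell^{1-\beta})$ tends to $0$. Hence, uniformly,
$$g(w)=(1+o(1))\frac{\ell w^{1-\beta}}\beta,\qquad g'(w)=1-(1-\ell w^{-\beta})^{(1-\beta)/\beta}\in[-\alpha_M,0],$$
with $\alpha_M=O(\ell^{1-\beta})$.

For $w=\ln(1+x)$, definition (2.2) reads $\lambda_M(x)=(e^w-1)/(e^{w-g(w)}-1)$. Therefore
$$\ln\lambda_M(x)=g(w)+O(M^{-1/10})\qquad\text{uniformly in }x\ge M^{1/5}.$$
At $x=\sqrt M$ we have $w\sim\ell/2$, which gives item 1. Item 2 follows from the bounds on $g'$ and from $|\ln(1+x)-\ln(1+\sqrt M)|\le|\ln(x/\sqrt M)|$.

*Item 3.* This is the tangent inequality for the convex function $w\mapsto w^\beta$ at $w=\ln(1+t)$.

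*Item 4.* For $R>0$,
$$\mathbb E\big(\Psi(|X|/c)-R\big)_+\le A\int_{\Psi^{-1}(R)}^\infty\xi'(t)\,e^{\xi(t)-\xi(ct)}\,dt .$$
By item 3, $\xi(ct)-\xi(t)\ge c'\xi(t)^{1-1/\beta}$ for $t\ge1$, with $c'>0$. The substitution $u=\xi(t)$ shows that the integral converges. The right side therefore tends to $0$ as $R\to\infty$. □

## 4. Conclusion

Within the β-heavy tail scale, the log-normal case is the threshold for Gaussian approximation with bounded error in the norm of the summands. For $\beta\ge2$, i.i.d. sums in finite dimension stay at a bounded distance from a Gaussian vector. For $1<\beta<2$, the worst-case distance over the real class $\mathcal C_{\beta,\sigma}$ is $(1+o(1))\Lambda_M$, and a four-point law attains it asymptotically.

Unlike the inequalities of [CGL21], these coupling bounds cannot hold uniformly over Hilbert spaces. If $Y$ is uniform on the signed basis vectors of $\mathbb R^d$, then $S_M$ has at most $M$ nonzero coordinates. As $d\to\infty$, its distance from the Gaussian vector with the same covariance is therefore of order $\sqrt M$.
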